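\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof That Projecting Onto the Ordered Weighted $\ell_1$ Norm Ball
Takes $O(n\log n)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ordered weighted $\ell_1$ (OWL) norm is a regularizer that selects and
clusters features. Davis proved that the exact projection of a vector in $\R^n$
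onto an OWL norm ball can be found in $O(n\log n)$ operations. We give a short
proof of this theorem. The algorithm has one update rule and one stopping test,
and its correctness follows from the rearrangement inequality and a telescoping
sum. The guarantees for Davis's original algorithm follow as a consequence.
\end{abstract}

\section{Introduction}

When the features in a regression problem are correlated, one often wants a
predictor that discards the irrelevant features and gives similar ones
coefficients of equal magnitude. The ordered weighted $\ell_1$ (OWL) norm
$\Omega_w$ of \cite{slope,zf}, defined in \eqref{eq:owl} below, encourages both
effects. Its special cases include the $\ell_1$, $\ell_\infty$, and OSCAR norms.
Given $A\in\R^{m\times n}$, $b\in\R^m$, and $\varepsilon>0$, it leads to the
problem
\[
\operatorname*{minimize}_{x\in\R^n}\ \tfrac12\|Ax-b\|^2
\qquad\text{subject to }\ \Omega_w(x)\le\varepsilon .
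\]
Projected gradient and splitting methods for this problem compute a Euclidean
projection onto the constraint set in every iteration. That projection is our
subject.

\medskip\noindent\textbf{Related work.}
Zeng and Figueiredo \cite{zf} approximate the projection by root finding; see
\cite{wd} for a recent general treatment of that approach. Li and Li \cite{ll}
give a semismooth Newton method that terminates finitely. The $O(n\log n)$ bound
is due to Davis \cite{davis}, and his is the only proof of it for general weights
that we know. His algorithm merges adjacent groups of coordinates. The proof
shows, through the KKT conditions, that every merge agrees with the unknown
solution and that averaging the data leaves this solution unchanged. It then
treats six alternatives, one of which calls a simplex projection, and rules out a
seventh.

We combine Davis's group averages, ratios, and running sums with two known ideas.
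The first is to follow a piecewise linear path on which groups merge and never
split. This is done for the fused lasso in \cite{fhht,hoefling}, in $O(n\log n)$
time in \cite{hoefling}. Roth and Cui \cite{rc} do it for projection onto a
top-$k$-sum constraint, with a justification from the theory of parametric linear
complementarity problems. Our path is a motion of sticky particles, whose
connection with projection onto the monotone cone is developed in \cite{ns}. The
second idea comes from gradient flows of one-homogeneous functionals: if all past
subgradients remain subgradients at the current point, then their integral
certifies that this point is optimal. See \cite{bgmec} and especially the proof
of \cite[Theorem~4.5]{bbcn}. We use no result of these papers.

\medskip\noindent\textbf{Contributions.}
We give a simpler proof of Davis's theorem:
\begin{quote}\itshape
For all $z\in\R^n$, all $\varepsilon>0$, and all nonzero $w$ with
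$w_1\ge\dots\ge w_n\ge0$, the projection of $z$ onto
$\{x\mid\Omega_w(x)\le\varepsilon\}$ can be computed exactly in $O(n\log n)$
operations in the worst case.
\end{quote}
As in \cite{davis}, arithmetic operations and comparisons have unit cost. Ties
and zeros in $z$ and $w$ are allowed and need no separate treatment.

Two choices account for the simplification. First, we perform the merges in the
order in which they occur along the path. The residual then telescopes into a
nonnegative combination of averaged weight vectors, each of which is normal to
the ball at the output. Hence no merge has to be compared with the unknown
solution, and no multipliers for the ordering constraints appear. Second, we
treat reaching zero as a merge with a fixed coordinate $x_{n+1}=0$. The six
alternatives and the simplex projection are then replaced by one comparison.

\medskip\noindent\textbf{Organization.}
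Section~\ref{sec:defs} sorts the input and proves the one lemma we need
(Lemma~\ref{lem:avg}). Section~\ref{sec:alg} states the algorithm and proves its
correctness (Theorem~\ref{thm:correct}) and complexity (Theorem~\ref{thm:cost}),
which completes the proof. Appendix~\ref{app:davis} deduces the same two
statements for the particular algorithm of \cite{davis}, and
Appendix~\ref{app:example} works an example.

\section{Definitions and Basic Facts}\label{sec:defs}

For $x\in\R^n$, we set $x_{n+1}:=0$ and call $\delta_i(x):=x_i-x_{i+1}$ the
$i$-th \emph{gap} of $x$, for $1\le i\le n$. The vectors whose gaps are all
nonnegative form the cone $\cT:=\{x\in\R^n\mid x_1\ge\dots\ge x_n\ge0\}$.

\begin{definition}[OWL Norm and Ball]
Fix $w\in\cT\setminus\{0\}$ and $\varepsilon>0$. Writing
$|x|_{[1]}\ge\dots\ge|x|_{[n]}$ for the sorted magnitudes of the entries of $x$,
put
\begin{equation}\label{eq:owl}
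\Omega_w(x):=\sum_{i=1}^n w_i|x|_{[i]}
\qquad\text{and}\qquad
\cB:=\{x\in\R^n\mid\Omega_w(x)\le\varepsilon\}.
\end{equation}
We write $P_\cB(z)$ for the point of $\cB$ nearest to $z$ in the Euclidean norm.
\end{definition}

Note that $\Omega_w(x)=\ip{w,x}$ for $x\in\cT$.

\subsection{Reduction to Sorted Input}

Given $z\in\R^n$, one sort yields a signed permutation $Q$ with $Qz\in\cT$.
Because $Q$ is an isometry that maps $\cB$ onto itself,
$P_\cB(z)=Q^{T}P_\cB(Qz)$. A point of $\cB$ is its own projection. So after
$O(n\log n)$ operations, only the following problem remains.

\begin{problem}[Sorted Problem]\label{prob:sorted}
Compute $x^\ast:=P_\cB(z)$ when $z\in\cT$ and $\ip{w,z}>\varepsilon$.
\end{problem}

\subsection{Cuts and Averages}

A set of \emph{cuts} $C=\{c_1<\dots<c_g\}\subseteq\{1,\dots,n\}$ divides the
indices into the \emph{groups} $\{c_{j-1}+1,\dots,c_j\}$, where $1\le j\le g$ and
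$c_0:=0$, and the possibly empty \emph{tail} $\{c_g+1,\dots,n\}$. For $y\in\R^n$,
let $y_C$ be the vector that equals the mean of $y$ over $G$ on each group $G$,
and equals $0$ on the tail. The map $y\mapsto y_C$ is the orthogonal projection
onto the subspace
\[
V_C:=\{x\in\R^n\mid\delta_i(x)=0\text{ for all }i\notin C\}.
\]
It sends $\cT$ into $\cT$. Also, $w_C\ne0$ when $C\ne\emptyset$, because $w_1>0$.

\begin{lemma}[Averaged Weights]\label{lem:avg}
For every $C$ and every $y\in\R^n$, we have $\ip{w_C,y}\le\Omega_w(y)$. Equality
holds if $y\in\cT\cap V_C$.
\end{lemma}

\begin{proof}
The number $\ip{w_C,y}=\ip{w,y_C}$ is the mean of $\sum_{i\le c_g}w_iy_{\pi(i)}$
over the permutations $\pi$ that preserve each group. By the rearrangement
inequality, each of these sums is at most
$\sum_{i\le n}w_i|y_{\pi(i)}|\le\Omega_w(y)$. If $y\in\cT\cap V_C$, then
$\ip{w,y_C}=\ip{w,y}=\Omega_w(y)$.
\end{proof}

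\section{The Algorithm}\label{sec:alg}

Picture particles that start at heights $z_i$ and descend at speeds $w_i$.
Particles that meet continue together at the mean of their initial speeds, and
particles that reach $0$ stay there. We stop when the vector of heights enters
$\cB$.

Formally, for $C\ne\emptyset$, $t\in\R$, and $i\in C$, define
\[
x(C,t):=z_C-tw_C,\qquad
\lambda(C):=\frac{\ip{w,z_C}-\varepsilon}{\|w_C\|^2},\qquad
r_i(C):=\frac{\delta_i(z_C)}{\delta_i(w_C)},\qquad
r(C):=\min_{i\in C}r_i(C),
\]
where $r_i(C):=\infty$ if $\delta_i(w_C)=0$. The gaps of $z_C$ and $w_C$ are
nonnegative, and $\ip{w,w_C}=\|w_C\|^2$. Therefore
\begin{equation}\label{eq:facts}
x(C,t)\in\cT\iff t\le r(C),
\qquad\text{and}\qquad
\ip{w,x(C,t)}=\varepsilon+(\lambda(C)-t)\|w_C\|^2 .
\end{equation}

\begin{algo}[Algorithm for Problem~\ref{prob:sorted}]\label{alg:main}\leavevmode

\textbf{Initialize:} $C\leftarrow\{1,\dots,n\}$.

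\textbf{While} $r(C)<\lambda(C)$: delete from $C$ one cut $i$ with $r_i(C)=r(C)$.

\textbf{Output:} $x(C,\lambda(C))$.
\end{algo}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:correct}
Algorithm~\ref{alg:main} makes at most $n-1$ deletions and outputs $x^\ast$.
\end{theorem}

\begin{proof}
Let $C_1\supset C_2\supset\cdots$ be the successive values of $C$. Put $t_0:=0$,
$x^0:=z$, and
\[
t_k:=\min\{r(C_k),\lambda(C_k)\},\qquad x^k:=x(C_k,t_k)\qquad(k\ge1).
\]
Each $x^k$ lies in $\cT$ and satisfies $\ip{w,x^k}\ge\varepsilon$, by hypothesis
for $k=0$ and by \eqref{eq:facts} for $k\ge1$.

If the cut $i$ is deleted from $C_k$, then $t_k=r_i(C_k)$, so $\delta_i(x^k)=0$
and $x^k\in V_{C_{k+1}}$. As $x^k\ne0$, the set $C_{k+1}$ is nonempty. Hence the
algorithm is well defined and stops at some $C_K$ with $K\le n$.

The point $x^k$ is the projection of $z-t_kw$ onto $V_{C_k}$. For $1\le k<K$ it
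lies in the smaller subspace $V_{C_{k+1}}$, so it is also the projection onto
that subspace:
\[
x^k=x(C_{k+1},t_k).
\]
This identity holds for $k=0$ as well. Applying \eqref{eq:facts} to it gives
$t_k\le r(C_{k+1})$ and $t_k\le\lambda(C_{k+1})$, that is, $t_k\le t_{k+1}$. It
also gives $x^k-x^{k+1}=(t_{k+1}-t_k)w_{C_{k+1}}$. Summing, we obtain
\begin{equation}\label{eq:telescope}
z-x^K=\sum_{k=1}^K(t_k-t_{k-1})\,w_{C_k},
\end{equation}
with nonnegative coefficients whose sum is $t_K$.

Since $t_K=\lambda(C_K)$, the output is $x^K$, and
$\Omega_w(x^K)=\ip{w,x^K}=\varepsilon$. Moreover, $x^K\in\cT\cap V_{C_k}$ for
\emph{every} $k$, because cuts are never restored. By Lemma~\ref{lem:avg},
$\ip{w_{C_k},y-x^K}\le\Omega_w(y)-\varepsilon$ for all $k$ and $y$. Thus
\eqref{eq:telescope} yields
\begin{equation}\label{eq:certificate}
\ip{z-x^K,\,y-x^K}\le t_K\,(\Omega_w(y)-\varepsilon)
\qquad\text{for all }y\in\R^n .
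\end{equation}
For $y\in\cB$ the right side is nonpositive, so
$\|z-y\|^2\ge\|z-x^K\|^2+\|y-x^K\|^2$. Hence $x^K=x^\ast$.
\end{proof}

The running time is small because a deletion has only a local effect.

\begin{theorem}[Complexity of Algorithm~\ref{alg:main}]\label{thm:cost}
Algorithm~\ref{alg:main} can be run in $O(n\log n)$ operations. Consequently,
$P_\cB(z)$ can be computed in $O(n\log n)$ operations for every $z\in\R^n$.
\end{theorem}

\begin{proof}
Compute the prefix sums of $z$ and $w$, so that their sums $Z_G$ and $W_G$ over
any interval $G$ are available in constant time. Store $C$ in a sorted doubly
linked list. Each $r_i(C)$ can then be computed in constant time from $i$ and its
neighbors in the list. Keep these ratios in a binary heap, with a pointer from
each cut to its heap entry, and keep the two numbers
\[
\ip{w,z_C}=\sum_{G}\frac{Z_GW_G}{|G|}
\qquad\text{and}\qquad
\|w_C\|^2=\sum_G\frac{W_G^2}{|G|},
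\]
where $G$ ranges over the groups. The test $r(C)<\lambda(C)$ now takes constant
time.

Deleting a cut joins two groups, or joins the last group to the tail. This
removes at most two terms from each sum and adds at most one. It also removes one
heap entry and changes at most two others, those of the neighboring cuts. So each
of the fewer than $n$ deletions costs $O(\log n)$. The setup, the output, and the
reduction to Problem~\ref{prob:sorted} cost $O(n\log n)$ in total.
\end{proof}

\section{Conclusion}

After sorting, the projection onto the OWL norm ball is found by closing gaps one
at a time, and the sum \eqref{eq:telescope} of the steps taken certifies the
answer. As observed in \cite{davis}, Moreau's identity carries the $O(n\log n)$
bound over to the proximal operator of the dual norm. Our gain is in the proof:
the bound is that of \cite{davis}, and we have made no numerical comparisons.

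\appendix
\section*{Appendix}

\section{The Guarantees for Davis's Algorithm}\label{app:davis}

Davis phrases his theorems in terms of his own algorithm, which deletes cuts in
batches. We show here that they also follow, in that form, from
\eqref{eq:certificate}. Nothing above depends on this appendix.

In our notation, \cite[Algorithm~1]{davis} solves Problem~\ref{prob:sorted} as
follows. It starts from $C=\{i<n\mid\delta_i(z)>0\}\cup\{n\}$, never deletes the
cut $n$, and works with the vectors $z_C$ and $w_C$. (Its groups are the maximal
constant runs of $z_C$. These are the groups of $C$, because
$\delta_i(z_C)\ge\delta_i(z)>0$ at every cut $i<n$.) Write
\[
C':=C\setminus\{n\},\qquad \rho:=\min_{i\in C'}r_i(C),\qquad
u:=x(C,\lambda(C)),\qquad v:=x(C,\lambda(C')).
\]
If $C'$ is empty, then $\rho=\infty$ and $v$ is not needed. Each loop executes
the first of these rules that applies.
\begin{enumerate}
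\item[(a)] If $\ip{w,z_C}\le\varepsilon$, output $z_C$.
\item[(b)] If $\rho=\infty$, so that $w_C$ is constant, output the projection of
$z_C$ onto the simplex $\{y\ge0\mid\ip{w_C,y}=\varepsilon\}$.
\item[(c)] If $\lambda(C)>\rho$, delete all $i\in C'$ with $r_i(C)\le\lambda(C)$.
\item[(d)] If $u_n\ge0$, output $u$.
\item[(e)] If $\lambda(C')>\rho$, delete all $i\in C'$ with
$r_i(C)\le\lambda(C')$.
\item[(f)] If $v$ is negative on the last group and nowhere else, output
$\max\{v,0\}$.
\item[(g)] If $v_i<0$ for some $i\in C'$, delete all such $i$.
\end{enumerate}
Rule (b) uses the classical fact \cite{hwc} that the projection of a sorted
vector $a$ onto a simplex $\{y\ge0\mid\sum_iy_i=\kappa\}$, $\kappa>0$, has
entries $\max\{a_i-\theta,0\}$ for a scalar $\theta$ that can be found in $O(n)$
operations.

Let $\lambda^\ast:=t_K\ge0$. Call a set of cuts $C$ \emph{safe} if
$x^\ast\in V_C$. A safe set is nonempty, since $x^\ast\ne0$.

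\begin{lemma}[Safe Sets]\label{lem:safe}
Let $C$ be any safe set, let $t\in\R$, and let $p:=x(C,t)$.
\begin{enumerate}
\item We have $\lambda(C)\le\lambda^\ast$.
\item If $t\le\lambda^\ast$, and $i\in C$ satisfies $\delta_i(p)\le0$ or
$p_i\le0$, then $\delta_i(x^\ast)=0$.
\item If $q:=\max\{p,0\}$ lies in $\cT$ and $\ip{w,q}=\varepsilon$, then
$q=x^\ast$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h:=x(C,\lambda^\ast)-x^\ast\in V_C$. For $y\in\cT\cap V_C$, we have
$\Omega_w(y)-\varepsilon=\ip{w,y-x^\ast}$ and $y-x^\ast\in V_C$, so
\eqref{eq:certificate} reads $\ip{h,y-x^\ast}\le0$.

Part 1: Take $y=x^\ast+w_C$. By \eqref{eq:facts},
$0\ge\ip{h,w_C}=\ip{h,w}=(\lambda(C)-\lambda^\ast)\|w_C\|^2$.

Part 2: Suppose that $\delta_i(x^\ast)>0$. Lowering $x^\ast$ by
$\delta_i(x^\ast)$ on the group that ends at $i$ gives a point
$y\in\cT\cap V_C$, so $h_i\ge0$. Raising $x^\ast$ by the same amount on the next
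group likewise gives $h_{i+1}\le0$; if there is no next group, then $h_{i+1}=0$.
As $p=x^\ast+h+(\lambda^\ast-t)w_C$, we get $\delta_i(p)\ge\delta_i(x^\ast)>0$
and $p_i\ge x_i^\ast>0$, a contradiction.

Part 3: The vector $x^\ast-q$ lies in $V_C$ and is orthogonal to $w$, and $q$ is
the projection of $p$ onto the nonnegative orthant. Thus
$\ip{z-q,x^\ast-q}=\ip{p-q,x^\ast-q}\le0$, and so $\|z-q\|\le\|z-x^\ast\|$. Since
$q\in\cB$, we have $q=x^\ast$.
\end{proof}

\begin{theorem}[Davis]
The algorithm \textup{(a)--(g)} outputs $x^\ast$ within $n$ loops, and it can be
run in $O(n\log n)$ operations.
\end{theorem}

\begin{proof}
The initial set is safe, by Part~2 of Lemma~\ref{lem:safe} applied to
$\{1,\dots,n\}$ and $t=0$. Suppose that a loop begins with a safe set $C$. In
(a), $z_C$ lies in $\cB$ and is the point of $V_C\ni x^\ast$ nearest to $z$, so
it equals $x^\ast$. The outputs of (b) and (d) equal $x^\ast$ by Part~3, and (c)
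keeps $C$ safe by Parts~1 and~2.

If none of (a)--(d) applies, then $u_n<0$. So $C'$ is safe by Parts~1 and~2, and
$\lambda(C')\le\lambda^\ast$ by Part~1. The vector $x(C',\lambda(C))$ is $u$ with
its negative last group replaced by zeros, so its inner product with $w$ is at
least $\varepsilon$. By \eqref{eq:facts}, $\lambda(C')\ge\lambda(C)$. Hence
$v_n\le u_n<0$, and one of (e)--(g) applies. Rules (e) and (g) keep $C$ safe by
Part~2. In (f) and (g), $v$ is nonincreasing because $\lambda(C')\le\rho$. So the
output of (f) lies in $\cT$. It equals $x(C',\lambda(C'))$, and is therefore
$x^\ast$ by \eqref{eq:facts} and Part~3.

Every loop but the last deletes a cut other than $n$, so there are at most $n$
loops. Use the data of Theorem~\ref{thm:cost}, leaving the cut $n$ out of the
heap. We get $\lambda(C')$ by omitting the last group from the two sums, and the
sign of $v$ at $\max C'$ decides between (f) and (g). So a rule is chosen in
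constant time. The $d$ cuts to be deleted are listed in $O(d\log n)$ operations,
from the top of the heap in (c) and (e), and from the right end of the list in
(g). They are then deleted one at a time. The total cost is $O(n\log n)$.
\end{proof}

\section{A Worked Example}\label{app:example}

Take $z=(6,5,1)$, $w=(4,2,1)$, and $\varepsilon=6$. Algorithm~\ref{alg:main} runs
as follows.
\begin{center}
\begin{tabular}{cccccccl}
\toprule
$k$ & $C_k$ & $w_{C_k}$ & $r_i(C_k)$, $i\in C_k$ & $\lambda(C_k)$ & $t_k$ & $x^k$
& action\\
\midrule
1 & $\{1,2,3\}$ & $(4,2,1)$ & $1/2,\ 4,\ 1$ & $29/21$ & $1/2$ & $(4,4,1/2)$
& delete $1$\\
2 & $\{2,3\}$ & $(3,3,1)$ & $9/4,\ 1$ & $28/19$ & $1$ & $(5/2,5/2,0)$
& delete $3$\\
3 & $\{2\}$ & $(3,3,0)$ & $11/6$ & $3/2$ & $3/2$ & $(1,1,0)$ & stop\\
\bottomrule
\end{tabular}
\end{center}
The first deletion joins two groups, and the second moves a group to the tail.
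The output $x^\ast=(1,1,0)$ has $\Omega_w(x^\ast)=6$, and \eqref{eq:telescope}
becomes
\[
z-x^\ast=(5,4,1)=\tfrac12(4,2,1)+\tfrac12(3,3,1)+\tfrac12(3,3,0).
\]

\end{document}
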